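# Nearly Matching Regret Bounds for Bandit Online Optimization with a Smooth Switching Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Tan and Li (2023) introduced online optimization in which both the main cost and the switching cost are black boxes, and asked for a lower bound on the competitive ratio and an optimal algorithm. We study these questions for Matérn costs of smoothness $\nu$ on $[0,1]^d$. We drop their growth condition, under which standing still is essentially optimal. Our regret bounds against the best offline path have the form $T^{\kappa/(\nu+\kappa)}$, up to logarithms.

For $d\ge9$ and exact observations, we prove a lower bound with $\kappa=2d-\min\{\nu,10\}$ and an upper bound with $\kappa=2d-\min\{\nu,4\}$. When the main cost is noisy, each value is replaced by its maximum with $d+\nu$. When the switching cost is known, observations are exact and $d\ge4$, our two values of $\kappa$ differ by at most $2/(d-1)$. In particular, one fixed, known, infinitely differentiable switching cost forces polynomial regret for every $\nu$, although regret without switching is bounded for $\nu>d$. The algorithm is not computationally efficient.

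## 1 INTRODUCTION

Changing the controls of a robot or a drone consumes energy, and the amount is often unknown until the change is made. Shi et al. [2023] model this by charging $f(x_t)+c(x_t,x_{t-1})$ in round $t$, where the decision-maker learns about $f$ and $c$ from the values it pays. Their Greedy Search and Alternating Search have competitive ratio bounds that approach constants. They leave lower bounds and optimal algorithms open.

Since $c$ is observed exactly, it appears to be the easy part of the problem. Without switching, exact observations give bounded regret once the function is smooth enough. We show that this intuition fails. Evaluating $c$ requires travelling to the place of evaluation, and even between perfectly optimal modes of operation, travel can be nearly as expensive as arbitrary jumps.

Our contributions, summarized in Table 1, are the following.

- We propose Routed Search, which competes with the best offline path for every $\nu>0$ and $d\ge4$. It samples pieces of promising cycles whose endpoints nearly cancel and joins them into one cheap tour (Section 4).
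- We prove nearly matching lower bounds. Exploring a grid and then committing corresponds to $\kappa=2d$ with exact observations. For $d\ge9$, no algorithm saves more than ten of these dimensions, however large $\nu$ is (Section 5).
- For each $d\ge4$ we construct a single known $C^\infty$ switching cost under which noise-free regret is polynomial for every Matérn kernel (Section 5).

| Setting | Lower bound $\kappa^-$ | Upper bound $\kappa^+$ | Requirement |
|---|---|---|---|
| **Known:** $c$ given, $f$ exact | $d-\min\{\nu,2+\frac2{d-1}\}$ | $d-\min\{\nu,2\}$ | $d\ge4$ |
| **Exact:** both unknown and exact | $2d-\min\{\nu,9+\frac8{d-1}\}$ | $2d-\min\{\nu,4\}$ | $d\ge6$ (lower), $d\ge4$ (upper) |
| **Noisy:** both unknown, $f$ noisy | maximum of $d+\nu$ and the entry above | maximum of $d+\nu$ and the entry above | as for Exact |

Table 1: Our results. An entry $\kappa$ stands for regret $T^{\kappa/(\nu+\kappa)}$, up to logarithms. Without switching, the corresponding values are $\max\{d-\nu,0\}$ for exact observations and $d+\nu$ for noisy ones.

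### 1.1 RELATED WORKS

#### 1.1.1 Online Optimization with Switching Cost

Koren et al. [2017] study bandits with a known movement metric. Ramesh et al. [2022] and Bhuyan et al. [2026] learn the main cost under a known switching cost. Ortner [2010] treats finite deterministic decision processes, where the benchmark is an optimal cycle. Folch et al. [2022] and Chen and Al Kontar [2024] order a batch of queries along a short tour. We use this idea too, but our queries are directed transitions and our cost need not be a metric.

The cost of travel between optimal trajectories is studied in Aubry–Mather theory. Our inequality (2) adapts an estimate of Mather [Fathi et al., 2009, Proposition 2.3]. Fathi et al. show that stationary and periodic minimizers of a smooth Lagrangian have Hausdorff dimension zero in the travel metric, which might suggest that exploration is cheap. Our hard instances use cycles whose length grows with $T$.

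#### 1.1.2 Bayesian Optimization

With noise, the Matérn regret rate is $T^{(\nu+d)/(2\nu+d)}$ up to logarithms [Scarlett et al., 2017; Li and Scarlett, 2022]. We borrow batched elimination from the latter paper. Vakili [2022] asked for the noise-free rate. It is $T^{1-\nu/d}$ up to logarithms for $1/2<\nu<d$, and bounded for $\nu>d$ [Li and Scarlett, 2024; Iwazaki, 2025].

The lower bounds in these works hide a bump in a flat function. We hide it in a cost that performs a computation. Storing symbols in the digits of a real state goes back at least to Moore [1990], and Asarin and Bouajjani [2001] study such computations under perturbation. Our point configuration uses the sum-of-squares idea of Behrend [1946] and is related to the minimal distance problem of Cohen et al. [2025].

## 2 PROBLEM FORMULATION

Let $\mathcal X=[0,1]^d$ and fix $x_0$. A path $x_1,\dots,x_T$ costs $\sum_t[f(x_t)+c(x_t,x_{t-1})]$, and $\mathrm{OPT}$ is the least cost of any path. The regret is the algorithm's cost minus $\mathrm{OPT}$. The competitive ratio $CR$ is its cost divided by $\mathrm{OPT}$.

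**Assumption 1.** *The functions $f$ and $c$ are nonnegative. They have norm at most $B$ in the reproducing kernel Hilbert spaces (RKHS) of normalized Matérn kernels of smoothness $\nu>0$ on $\mathcal X$ and $\mathcal X^2$, respectively.*

Both costs are observed after each move. We distinguish three settings.

- **Known:** $c$ is given in advance and $f$ is observed exactly.
- **Exact:** both functions are unknown and observed exactly.
- **Noisy:** both are unknown, $c$ is observed exactly, and $f$ is observed with independent zero-mean $R$-subGaussian noise, $R>0$. This is the feedback of Shi et al.

Let $\mathcal R_T$ be the minimax expected regret over randomized algorithms. Constants may depend on $d,\nu,B,R$ and the length scales. The symbols $\tilde O,\tilde\Omega$ also hide powers of $\log T$.

Shi et al. additionally assume the growth condition $f(x)-f(x^*)\ge\lambda c(x,x^*)$ at a minimizer $x^*$, and a triangle inequality relaxed by a factor $\eta$. Together these give
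$$c(x_t,x_{t-1})\le\tfrac\eta\lambda\,[f(x_t)+f(x_{t-1})-2f(x^*)].$$
The regret is then at most $(1+2\eta/\lambda)\sum_t[f(x_t)-f(x^*)]+O(1)$, so ordinary Bayesian optimization suffices. We therefore impose neither condition. As in their drone example, $c(x,x)$ may be positive and the optimum may keep moving. The instances in Theorem 2 still satisfy their triangle inequality with $\eta=1$.

## 3 PRELIMINARY: HOW TO MEASURE UNCERTAINTY

An *edge* $e=(x,y)$ is a move from its tail $x$ to its head $y$, with cost $h(x,y)=f(y)+c(y,x)$. The unknown, exactly observed part of $h$ is $f$, $f+c$ or $c$ in the three settings, respectively. It has norm at most $2B$ for a kernel $k$ on edges, namely the corresponding Matérn kernel or the sum of the two. Put $p=d$ in the Known setting and $p=2d$ otherwise.

Write $\sigma(e\mid E)\le2$ for the noise-free posterior standard deviation under $k$, given edges $E$. In the Noisy setting, write $\tilde\sigma(y\mid D)$ for that of $f$, given a multiset $D$ of points, with regularization parameter $1$. Neither width depends on the observed values.

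**Lemma 1** (Kanagawa et al. [2018]; Vakili et al. [2021]). *The exactly observed part differs from its posterior mean at $e$ by at most $2B\sigma(e\mid E)$. If $D$ is independent of its observation noise, then for each $y$, with probability at least $1-\delta$, the value $f(y)$ differs from its posterior mean by at most $(B+R\sqrt{2\log(2/\delta)})\,\tilde\sigma(y\mid D)$.*

The next lemma is standard; part (i) follows the argument of Iwazaki [2025].

**Lemma 2.** *(i) Let $1/T\le s\le1$. If $\sigma(e_i\mid e_1,\dots,e_{i-1})>s$ for all $i\le n$, then $n\le M_s=\tilde O(s^{-p/\nu})$. (ii) Every Gram matrix $K$ of the kernel of $f$ on at most $T$ points satisfies $\log\det(I+K)=\tilde O(T^{d/(2\nu+d)})$.*

*Proof.* See Section S1. □

## 4 HOW TO DEAL WITH SWITCHING COST: ROUTED SEARCH

We keep a set of cycles that might be optimal and observe their uncertain edges. Jumping to each of $M$ such edges would cost order $M$. Traversing whole cycles may also be wasteful, because a long cycle can contain little new information. We therefore use pieces of cycles.

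Suppose that $n\ge1$ edges of a cycle are marked. A *$q$-segment* starts at the tail of a uniformly random marked edge. It follows the cycle, wrapping around if necessary, crosses $q$ marked edges, and ends at the tail of the next one. Two properties follow directly:

- its start and end have the same distribution;
- it crosses each edge of the cycle $q/n$ times in expectation.

By the first property, most ends in a large collection of segments lie close to the start of another segment.

Let $\Phi(\xi)=((1-\cos\xi_i)/2)_{i\le d}$ and $J=\lceil T^{2/\min\{\nu,1\}}\rceil$. We work on the finite grid $\mathcal Y=\Phi(\frac\pi J\mathbb Z^d)$. Each $y\in\mathcal Y$ has a unique angle $\xi(y)\in[0,\pi]^d$. Set
$$\alpha=\min\{\nu,2\},\qquad \epsilon_*=T^{-\nu/(\nu+\kappa^+)},\qquad W=\big(3B+R\sqrt{2\log(2T|\mathcal Y|)}\big)(2+\log_2T),$$
with $R=0$ when there is no noise.

**Algorithm 1** Routed Search (stopped after $T$ moves)

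1. Let $\mathcal C$ contain all simple directed cycles on $\mathcal Y$, including loops.
2. For each phase $\epsilon=1,\frac12,\frac14,\dots$ with $\epsilon\ge\epsilon_*$, set $E=D=\emptyset$. Perform Steps 3–5 for each level $s=1,\frac12,\dots,\epsilon$, and then Step 6.
3. *Plan.* Mark the edges with $\sigma(e\mid E)>s$. While some cycle in $\mathcal C$ has more than a fraction $\epsilon/s$ of its edges marked, draw a 2-segment from it, add its first edge to $E$, and update the marks.
4. *Route.* Order this level's segments to minimize $\sum\|\xi(\text{end})-\xi(\text{next start})\|^\alpha$. Move to the first start and run them, replacing each end except the last by the next start.
5. *Sample (Noisy only).* Mark the edges whose head has $\tilde\sigma(\cdot\mid D)>s$. While some cycle in $\mathcal C$ has more than a fraction $\epsilon/s$ marked, draw a $(1/s)$-segment from it, move to its start, and run it. Add the heads of its $1/s$ marked crossings to $D$ and update the marks.
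6. *Eliminate.* Estimate $h$ by the posterior means from $E$ and $D$, using $c$ itself if it is known. Delete each cycle whose estimated mean cost exceeds the smallest in $\mathcal C$ by more than $2W\epsilon$.
7. After the last phase, follow a remaining cycle from a uniformly random vertex.

A 2-segment has at least two edges, so Step 4 does observe every edge added to $E$.

**Theorem 1.** *Under Assumption 1 with $d\ge4$, Routed Search has expected regret $\tilde O(T^{\kappa^+/(\nu+\kappa^+)})$ in each setting, with $\kappa^+$ as in Table 1.*

*Proof.* See Section S2. □

Dividing by $\mathrm{OPT}$ gives the competitive ratio.

**Corollary 1.** *If moreover $f$ is bounded below by a positive constant, then $\mathbb E[CR]\le1+\tilde O(T^{-\nu/(\nu+\kappa^+)})$.*

## 5 HOW SWITCHING COST LIMITS EVERY ALGORITHM: LOWER BOUNDS

With exact observations, $\kappa^+$ stops improving at $\nu=2$ or $\nu=4$. The next theorem shows that some such saturation is unavoidable.

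**Theorem 2.** *Let $d\ge4$ in the Known setting and $d\ge6$ otherwise. Over the instances satisfying Assumption 1,*
$$\mathcal R_T=\tilde\Omega\big(T^{\kappa^-/(\nu+\kappa^-)}\big),$$
*with $\kappa^-$ as in Table 1. The hard instances have $f$ bounded below by a positive constant and $\max c\le2\min c$.*

*Proof.* See Sections S3–S5. □

Since $\mathrm{OPT}\le2BT$, this gives the lower bound on the competitive ratio.

**Corollary 2.** *Under the conditions of Theorem 2, every algorithm has $\mathbb E[CR]\ge1+\tilde\Omega(T^{-\nu/(\nu+\kappa^-)})$ on some instance.*

The proof builds a smooth cost with many optimal cycles. Following a cycle forces the decision-maker to read out and restore the digits of its own position, which prevents it from drifting slowly to another cycle. This produces $N^d$ cycles with a toll of about $N^{-2d/(d-1)}$ between any two. A bump in $f$ then makes one of them slightly better.

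To reach almost $2d$ dimensions, the cycles must use edges spread throughout $\mathcal X^2$, yet exchanging the heads of two such edges must be costly. We find $N^{2d-1}$ separated pairs on one quadratic hypersurface such that every mismatched pair lies off it. The resulting toll is about $N^{-8d/(d-1)}$.

The known switching cost can be chosen independently of $T$ and $\nu$.

**Theorem 3.** *For each $d\ge4$ there is a nonnegative $c\in C^\infty(\mathcal X^2)$ with the following property. For every $\nu,B>0$, every algorithm that knows $c$ and observes $f$ exactly has worst-case expected regret at least $T^{\kappa/(\nu+\kappa)-o(1)}$ over the functions $f$ in Assumption 1, where $\kappa=d(d-3)/(d-1)$.*

*Proof.* See Section S5. □

Theorems 1 and 2 match up to logarithms for $\nu\le2$ in the Known setting and for $\nu\le4$ in the other two. In the Noisy setting they also match for $\nu\ge d-4$. For $10<\nu<d-10$ they show that $2d-10\le\kappa^-\le\kappa^+=2d-4$. In this range, regret is polynomially larger than both the noisy rate for $f$ and the noise-free rate in dimension $2d$.

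## 6 CONCLUSION

For Matérn costs without a growth condition and $d\ge9$, we located the parameter $\kappa$ of the optimal regret within an interval of length at most six, for every smoothness. For a known switching cost and exact observations, the interval has length at most $2/(d-1)$. We have not closed these remaining gaps. Dimensions below four and efficient implementations are also left open.

# SUPPLEMENTARY MATERIAL

We use three standard facts about a Matérn kernel on a $p$-dimensional cube. For the first two, see Kanagawa et al. [2018]; the third is the Sobolev embedding.

- Its RKHS norm is equivalent to the Sobolev norm of order $\nu+p/2$. In particular, a smooth bump of radius $\rho\le1$ and height $\rho^\nu$ has norm $O(1)$.
- Conditioning on a grid of spacing $\rho$ leaves posterior variance $O(\rho^{2\nu})$.
- Functions of bounded norm are bounded in $C^2$ if $\nu>2$. For $\nu\le2$ they are Hölder of order $\nu$, with a logarithmic factor in the modulus of continuity when $\nu\in\{1,2\}$.

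## S1 PROOF OF LEMMA 2

By the second fact, an $n\times n$ Gram matrix $K$ of $k$ is a sum of two positive semidefinite matrices, one of rank $O(\rho^{-p})$ and one of trace $O(n\rho^{2\nu})$. Hence
$$\log\det(I+s^{-2}K)\le C\rho^{-p}\log(1+2n/s^2)+Cn\rho^{2\nu}/s^2.$$
Regularization increases posterior variance. So in (i), the chain rule for determinants bounds the left side below by $n\log2$. Choose $\rho$ to be a small multiple of $s^{1/\nu}$, making the last term at most $n/2$. This gives $n=\tilde O(s^{-p/\nu})$.

For (ii), use the same bound for the kernel of $f$, with $p=d$, $s=1$ and $\rho\asymp T^{-1/(2\nu+d)}$. □

## S2 PROOF OF THEOREM 1

**Reduced costs.** Rounding a path to $\mathcal Y$ changes its cost by $O(1)$, by Hölder continuity and the choice of $J$. Let $g$ be the least mean of $h$ over cycles on $\mathcal Y$. Let $u(y)$ be the least sum of $h-g$ over walks ending at $y$, including the empty walk. It is finite because no cycle has a negative sum. Define
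$$r(x,y)=h(x,y)-g+u(x)-u(y)\ge0.$$
Since $0\le h\le2B$, we have $|u(x)-u(y)|\le2B$ and $r\le4B$. Every path on $\mathcal Y$ costs $Tg+\sum r+O(1)$, so
$$\text{regret}\le\sum_{t\ge2}r(x_{t-1},x_t)+O(1).\tag{1}$$
As $r\ge0$, stopping a planned route at time $T$ can only lower this sum.

**Replacing an endpoint.** Let $x,y,y',z\in\mathcal Y$, $\delta=\xi(y')-\xi(y)$, and $y''=\Phi(\xi(y)-\delta)\in\mathcal Y$. The function $F=r(x,\cdot)+r(\cdot,z)$ is nonnegative on $\mathcal Y$ and equals $h(x,\cdot)+h(\cdot,z)$ plus a constant. By the third fact, $F(y')+F(y'')-2F(y)\le\tilde O(\|\delta\|^\alpha)$. Thus
$$r(x,y')\le2r(x,y)+2r(y,z)+\tilde O(\|\xi(y')-\xi(y)\|^\alpha).\tag{2}$$

**Elimination.** Within a phase, the moves do not depend on that phase's observations. By Lemma 1 and a union bound, all confidence intervals hold except with probability $\tilde O(1/T)$. Failure contributes $\tilde O(1)$ to the expected regret.

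Any width $\sigma\le2$ satisfies $\sigma\le\epsilon+\sum_s s\,\mathbf 1\{\sigma>s\}$, where the sum is over levels. After phase $\epsilon$, each width therefore has mean at most $\epsilon(2+\log_2T)$ along every cycle of $\mathcal C$. Every estimated mean cost is then accurate to $W\epsilon$. An optimal cycle survives, and every survivor has mean reduced cost at most $4W\epsilon$.

It follows that at the start of phase $\epsilon$, every cycle has mean reduced cost at most $8W\epsilon$. This also holds in the first phase. Condition on such a start. A $q$-segment drawn at level $s$ then has expected reduced cost at most
$$q\cdot\frac{8W\epsilon}{\epsilon/s}=8qWs.\tag{3}$$

**Routing.** Fix a level and put $M=M_s$. By Lemma 2, Step 3 draws at most $M$ segments. Let $a_i,b_i$ be the angles of their starts and ends. Partition $[0,\pi]^d$ dyadically down to the least depth $j_*$ with $2^{dj_*}\ge M$. For each cube $U$, put
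$$I(U)=\sum_i\big(\mathbf 1\{b_i\in U\}-\mathbf 1\{a_i\in U\}\big).$$
Given the earlier draws, $a_i$ and $b_i$ have the same law. The summands are therefore martingale differences, and $\mathbb E I(U)^2$ is at most the expected number of endpoints in $U$. By Cauchy–Schwarz,
$$\sum_{U\text{ of depth }j}\mathbb E|I(U)|\le\sqrt{2M\,2^{dj}}.$$

Form a directed multigraph on the cubes. Segment $i$ gives an arc from the leaf containing $a_i$ to the leaf containing $b_i$. Each nonroot cube $U$ has $1+\max\{I(U),0\}$ arcs to its parent and $1+\max\{-I(U),0\}$ arcs from it. The graph is connected. Since $I$ is additive and vanishes at the root, every in-degree equals the corresponding out-degree.

An Euler circuit now orders the segments. Between consecutive segments it follows a walk in the tree. If this walk is empty, the end and the next start share a leaf. Otherwise both lie in the largest cube visited, and we charge their distance to an arc of the walk incident to that cube. The expected objective in Step 4 is consequently at most
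$$CM2^{-\alpha j_*}+C\sum_{j\le j_*}2^{-\alpha j}\big(2^{dj}+\sqrt{M2^{dj}}\big)=\tilde O(M^{1-\alpha/d}),$$
where we used $\alpha\le2\le d/2$.

A 2-segment together with its next edge lies within the 3-segment with the same start. By (2) and (3), Step 4 has expected reduced cost
$$\tilde O(1+sM_s+M_s^{1-\alpha/d})\le\tilde O(\epsilon_*^{-\kappa^+/\nu})=\tilde O(T\epsilon_*).$$
The inequality holds because $s\ge\epsilon_*$ and $\kappa^+\ge\max\{0,\,p-\nu,\,p-p\alpha/d\}$.

**Noise.** A completed segment in Step 5 adds $1/s$ points whose posterior covariance matrix has trace greater than $s$. It raises $\log\det(I+K)$ by at least $\log(1+s)\ge s/2$. By Lemma 2, at most $\tilde O(T^{d/(2\nu+d)}/s)$ segments start before time $T$. Each has expected reduced cost $\tilde O(1)$ by (3), including the move to its start. Since $\epsilon_*\ge T^{-\nu/(2\nu+d)}$ in this setting, their total is $\tilde O(T\epsilon_*)$.

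There are $O(\log^2T)$ levels over all phases. In Step 7, the random starting vertex makes the expected reduced cost of each subsequent move $\tilde O(\epsilon_*)$. By (1), the expected regret is $\tilde O(T\epsilon_*)$. □

## S3 PROGRAMS AS SMOOTH COSTS

Let $m$ be a large integer and $1\le H\le5m$. We write $\mathrm{poly}(m)$ for $m^{O(1)}$. Let $G=\{0,m^{-H},\dots,1-m^{-H}\}^d$, and regard each coordinate as $H$ digits in base $m$.

A *program* is a layered graph with one initial and one final node. Each nonfinal node names a digit position. Depending on the digit there, it either rejects, or writes a replacement and moves to a node of the next layer. It thus computes a map $\pi:S\to G$ on its set $S\subseteq G$ of accepted inputs. By adding $d$ initial nodes, we ensure that every accepting run reads from every coordinate.

**Lemma 3.** *For a program with $\mathrm{poly}(m)$ nodes, there is a layered digraph with $\mathrm{poly}(m)$ vertices, an entry and an exit, together with a smooth function $w:\mathbb R^{2d}\to[0,1]$ on each arc. Each $w$ is supported in $[-1/m,1+1/m]^{2d}$, and its derivatives of each fixed order are bounded by $\mathrm{poly}(m)$.*

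*A pass is a path from entry to exit with a point of $\mathbb R^d$ at each vertex. An arc from $z$ to $z'$ costs $1-w(z,z')$. There is $\omega=m^{-Hd/(d-1)}/\mathrm{poly}(m)$, with $\omega\le m^{-H-1}$, such that:*

*(a) For every $s\in S$ and $z'\in\pi(s)+[0,m^{-H-1}]^d$, some pass from $s$ to $z'$ costs zero.*

*(b) If every arc of a pass costs at most $\omega^2/2$, then its endpoints are within $3m^{-H-1}$ of $s$ and $\pi(s)$ in the maximum norm, for some $s\in S$.*

*Proof.* Let $\chi:\mathbb R^d\to[0,1]$ be a smooth cutoff equal to $1$ on $[0,1]^d$ and supported in $(-1/m,1+1/m)^d$, with derivatives bounded by $\mathrm{poly}(m)$. Implement an affine update $z\mapsto Az$ by
$$w(z,z')=\chi(z)\chi(z')e^{-\|z'-Az\|_2^2}.$$
If this arc costs at most $\omega^2/2$, both points lie in the support of $\chi$ and $\|z'-Az\|_2\le\omega$.

Replace a program node that reads digit $k_0$ of coordinate $i$ by the following *sweep*. Let $j(1),\dots,j(H)$ run cyclically through the other coordinates. Each occurs at most $H'=\lceil H/(d-1)\rceil$ times.

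1. For $k=1,\dots,H$, choose a digit $\sigma_k$ and update
$$z_i\leftarrow mz_i-\sigma_k,\qquad z_{j(k)}\leftarrow\frac{z_{j(k)}}{m+3}+\frac{\sigma_k}m.$$
2. Take an arc with
$$w=\chi(z)\chi(z')\chi_0(mz_i)\chi_0(mz_i')\,e^{-\sum_{j\ne i}(z_j'-z_j)^2},$$
where $\chi_0$ is a fixed smooth cutoff equal to $1$ on $[0,1]$ and supported in $(-1,2)$.
3. For $k=H,\dots,1$, choose a digit $\sigma_k'$ and update
$$z_{j(k)}\leftarrow(m+3)\Big(z_{j(k)}-\frac{\sigma_k'}m\Big),\qquad z_i\leftarrow\frac{z_i+\sigma_k''}m.$$
Here $\sigma_k''=\sigma_k'$, except that $\sigma_{k_0}''$ is the program's replacement for $\sigma_{k_0}$.
4. Take an identity update to the successor determined by $\sigma_{k_0}$.

Choosing a digit means choosing an arc, and rejected values of $\sigma_{k_0}$ have no arc. An internal vertex records the program node, the step number, the most recent digit, and $\sigma_{k_0}$ once chosen. There are $\mathrm{poly}(m)$ vertices and no parallel arcs.

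For (a), choose the true digits. All points stay in $[0,1]^d$, and Step 2 lets us select any final offset in $[0,m^{-H-1}]$ for coordinate $i$.

For (b), let $P$ be the number of program layers. Put $\tau=(2H+2)(m+3)^{H'}\omega$, and choose $\omega$ so that $(P+1)\tau=m^{-H-1}$. As $(1+3/m)^{H'}=O(1)$, this $\omega$ has the stated size.

Fix a sweep and a coordinate $j\ne i$. Its updates in Steps 1 and 3 form nested pairs. We show $\sigma_k'=\sigma_k$ from the innermost pair outward. If the inner pairs agree, the values of $z_j$ before and after pair $k$ differ by $(1+3/m)(\sigma_k-\sigma_k')$, up to an error of at most $\tau<1/m$. Both values lie in an interval of length $1+2/m$. Hence $\sigma_k'=\sigma_k$, and the sweep changes $z_j$ by at most $\tau$.

By the cutoffs in Step 2, coordinate $i$ starts within $2m^{-H-1}+\tau$ of $\sum_k\sigma_km^{-k}$. It ends within the same distance of $\sum_k\sigma_k''m^{-k}$.

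Between its own sweeps, a coordinate drifts by at most $P\tau$. The grid value written by one sweep and the value read by the next therefore differ by at most $6m^{-H-1}<m^{-H}$, so they coincide. The pass thus follows an accepting run of the program. The same drift bound before the first sweep and after the last proves (b). □

## S4 TWO FAMILIES OF SEPARATED CYCLES

Put $N=m^m$. Add a *closing arc* from exit to entry, with $w(x,y)=\chi(x)\chi(y)e^{-\|\varphi(x,y)\|^2}$. We choose the program and $\varphi$ so that:

- **(P1)** for each $s\in S$, some $x\in\pi(s)+[0,m^{-H-1}]^d$ has $\varphi(x,s)=0$;
- **(P2)** if $x,y$ are within $3m^{-H-1}$ of $\pi(s),\tilde s$, where $s\ne\tilde s$ are in $S$, then $\|\varphi(x,y)\|>\omega$.

**First family.** Take $H=m$, $S=G$, $\pi$ the identity, and $\varphi(x,y)=x-y$. Both properties are immediate. The $N^d$ points of $S$ are $1/N$-separated, and
$$|S|\,\omega^2\ge N^{d-2d/(d-1)}/\mathrm{poly}(m).\tag{4}$$

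**Second family.** Take $Q=m^2N^2$ and $H=4m+3$, so that $m^H=mQN^2$. For $a,b\in\{0,\dots,N-1\}^{d-1}$ and $t\in\{0,\dots,N-1\}$, set $Z=Q\,a\cdot b+\|a\|^2+\|b\|^2$ and
$$s=\Big(\frac{b+a/Q}N,\ \frac{Z+tQN}{m^H}\Big),\qquad \pi(s)=\Big(\frac{a+b/Q}N,\ \frac{Z+(N-1-t)QN}{m^H}\Big).$$
Both lie in $G$ for large $m$. Let $S$ consist of these $N^{2d-1}$ inputs. The pairs $(\pi(s),s)$ are $1/(mN)$-separated. Indeed, a change in $a$ or $b$ moves some coordinate by at least $1/(2N)$, and a change in $t$ alone moves the last coordinate by at least $1/(mN)$.

The following program accepts exactly $S$ and computes $\pi$. It treats the last coordinate as an integer modulo $m^H$.

1. Check that the first $d-1$ coordinates have zero digits outside the blocks holding $b$ and $a$.
2. Subtract $Z$ from the last coordinate.
3. Check that all its digits outside the block for $t$ vanish, and replace each digit $\sigma$ of $t$ by $m-1-\sigma$.
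4. Add $Z$ to the last coordinate, and exchange the blocks of $a$ and $b$.

The number $Z$ is a sum of $O(m^2)$ terms, each a product of two digits and a power of $m$. Each term can be added or subtracted in place with a carry of size $O(m^2)$. The program takes $\mathrm{poly}(m)$ steps and remembers one of $\mathrm{poly}(m)$ values, so it has $\mathrm{poly}(m)$ nodes.

Write $x=(x',x_d)$ and $y=(y',y_d)$, and set
$$\varphi(x,y)=2x'\cdot y'-m(x_d+y_d)+1-1/N.$$
If $\tilde s$ has parameters $(\tilde a,\tilde b,\tilde t)$, expansion gives
$$QN^2\varphi(\pi(s),\tilde s)=Q\,I-\big(\|a-\tilde a\|^2+\|b-\tilde b\|^2\big)+\frac{2\,b\cdot\tilde a}Q,\tag{5}$$
where $I=2a\cdot\tilde b-a\cdot b-\tilde a\cdot\tilde b+(t-\tilde t)N$ is an integer.

The sum of squares is less than $Q$. So the first two terms of (5) cancel only if both vanish, which forces $\tilde s=s$. The last term lies in $[0,2d/m^2]$.

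For $s\ne\tilde s$ we obtain $|\varphi|\ge1/(2QN^2)=m^{1-H}/2$. Moving every coordinate by at most $3m^{-H-1}$ changes $\varphi$ by at most $9m^{-H}$, which proves (P2) for large $m$. For $s=\tilde s$, increasing $x_d$ by $2a\cdot b/(Qm^H)\le m^{-H-1}$ makes $\varphi$ vanish, which proves (P1). Finally,
$$|S|\,\omega^2\ge N^{2d-1-8d/(d-1)}/\mathrm{poly}(m).\tag{6}$$

## S5 PROOFS OF THEOREMS 2 AND 3

**The instances.** Take the first family with $p=d$, or the second with $p=2d$. Let $\kappa>0$ be the exponent in (4) or (6), respectively.

Give the vertices of the digraph disjoint copies of $[-1,2]^d$ inside $\mathcal X$, scaled by $1/\mathrm{poly}(m)$. Define $c_0$ to be $1-w$ for a move along an arc, in these coordinates, and $1$ for every other move. Then $c_0$ is smooth, $0\le c_0\le1$, and its RKHS norm is at most $\mathrm{poly}(m)$. By Lemma 3(a) and (P1), each $s\in S$ gives a cycle of length $L\le\mathrm{poly}(m)$ on which $c_0=0$.

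The baseline instance is $f=a_0$ and $c=a_0+\theta c_0$, where $a_0$ is a small constant and $\theta=1/\mathrm{poly}(m)$.

Alternative $s$ subtracts a smooth bump of height $\zeta=N^{-\nu}/\mathrm{poly}(m)$. In local coordinates, the bump has radius $1/(4mN)$ and full height within half that radius. In the first family it is subtracted from $f$, at $s$ in the entry cube. In the second it is subtracted from $c$, at the closing move from $\pi(s)$ to $s$. The bumps are disjoint.

For suitable $a_0,\theta,\zeta$, all instances satisfy Assumption 1 and both costs take values in $[2a_0/3,4a_0/3]$.

**Finding bumps requires costly moves.** Call a move *costly* if $c_0>\omega^2/2$. A maximal run of other moves follows the digraph. Between consecutive closing arcs it makes a complete pass, which has a label $s\in S$ by Lemma 3(b). By (P2), all these labels agree.

Every closing move of the run, except possibly the first and last, is therefore within $3m^{-H-1}$ of $(\pi(s),s)$ for this one label. By separation it can touch only bump $s$. The run's nonclosing moves touch no bump, so the run touches at most three. A path with $V$ costly moves thus touches at most $4V+3$ bumps.

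**The regret bound.** Run any algorithm on the baseline. There $\mathrm{OPT}\le2a_0T+O(1)$. If $\mathbb EV\ge|S|/16$, the expected regret is at least $\theta\omega^2|S|/32-O(1)$.

Otherwise, the expected number of bumps touched is at most $|S|/2$. Some bump $s$ is then missed with probability at least $1/2$. Couple the baseline with alternative $s$, using the same randomness and noise. On this event the algorithm makes the same moves and pays at least $2a_0T$. Following cycle $s$ costs at most $2a_0T-\zeta T/L+O(1)$. Regret is always nonnegative, so its expectation is at least $\zeta T/(2L)-O(1)$.

Combining the two cases,
$$\mathcal R_T\ge\frac{\min\{N^\kappa,\ TN^{-\nu}\}}{\mathrm{poly}(m)}-O(1).$$
Choose the largest $m$ with $N^{\nu+\kappa}\le T$. Then $m=O(\log T)$, and consecutive values of $m^m$ have ratio $O(m)$. We obtain $\mathcal R_T=\tilde\Omega(T^{\kappa/(\nu+\kappa)})$, with $\kappa=d-2-\frac2{d-1}$ or $\kappa=2d-9-\frac8{d-1}$.

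**The remaining terms.** Suppose $\nu<p$. Start with constant costs and place $2T$ disjoint candidate bumps, of radius $\Theta(T^{-1/p})$ and height $\Theta(T^{-\nu/p})$. Put them in $f$ if $p=d$, and in $c$ if $p=2d$. Some bump is missed with probability at least $1/2$, while an offline path can collect it at least every other move. This gives $\Omega(T^{1-\nu/p})$, which corresponds to $\kappa=p-\nu$.

For Gaussian noise, Scarlett et al. [2017] prove the lower bound $\Omega(T^{(\nu+d)/(2\nu+d)})$ on any Matérn ball of fixed positive radius on $[0,1]^d$. Apply it to a small ball shifted by $a_0$, with $c$ constant. This gives $\kappa=d+\nu$ in the Noisy setting. Taking the largest applicable exponent proves Theorem 2. □

**One cost for all horizons.** For every large $m$, place the first family inside a cube $U_m\subset\mathcal X$ of side $\Theta(m^{-2})$, and call its cost $c_0^{(m)}$. Choose the cubes so that their doubles are disjoint. Let $A=\sum_m2^{-m}\psi_m$, where $\psi_m$ is a rescaled smooth cutoff equal to $1$ on $U_m$ and supported in its double. Define
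$$c(y,x)=A(x)+A(y)-\sum_m2^{1-m}\big(1-c_0^{(m)}(y,x)\big).$$
The $m$th terms have derivatives of each fixed order bounded by $2^{-m}\mathrm{poly}(m)$, so $c\in C^\infty$. On $U_m^2$ we have $c=2^{1-m}c_0^{(m)}$, and outside these sets $c=A(x)+A(y)$. In particular $c\ge0$, and a move with exactly one endpoint in $U_m$ costs at least $2^{-m}$.

Given $T$ and $\nu$, choose $m$ as before and hide the bump in $U_m$. Moves with no endpoint in $U_m$ touch no bump, and they are separated from cheap moves inside $U_m$ by a costly move. The bound $4V+3$ therefore holds with $V$ counting only costly moves that have an endpoint in $U_m$. The preceding argument applies with baseline cost $a_0$ per move and $\theta=2^{-m}=T^{-o(1)}$. This proves Theorem 3. □
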